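# Selecting Pre-Training Data for Non-Convex Fine-Tuning: With Unlimited Computation, the Target Sample Cost Is Subpolynomial in the KL Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-training data can stand in for target data when their gradients agree along the training trajectory. That trajectory depends on the selected data, so a selection made from a small target sample may overfit. We bound the number of target examples needed when computation is unlimited. We assume a finite example space, a known pre-training distribution, gradient variance at most $\sigma^2$, an initial gradient gap at most $\Delta$, and KL divergence at most $R$ from the target to the pre-training distribution. For any differentiable model and any $k$-step training procedure fixed in advance, $n$ target examples select a reweighting whose largest squared gradient gap along its own trajectory has expectation at most $K\sigma^2\log^3(2k)/n$. Here $K=(nR(1+\Delta/\sigma))^{o(1)}$, and we require $n\ge K\log(2k)$. Dimension and smoothness do not appear. Methods from standard adaptive data analysis need a sample size that grows as $\sqrt R$. For losses bounded below and targets satisfying the Polyak–Łojasiewicz (PL) condition with parameter $\mu$, the excess risk is $O(K\sigma^2/(\mu n))$. This is worst-case optimal up to the factor $K$ once $n\ge\sigma^2/\Delta^2$. We also show that the trajectory bound must have some dependence on $R$.

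## 1 Introduction

Most applications of deep learning start from a model trained on a large general corpus and adapt it with a small target sample. The corpus can remain useful at this second stage. Liu et al. [1] improved image classifiers by reusing selected pre-training examples, and replay has since been found to help language models [3]. On the other hand, training from scratch can catch up with pre-training when enough target data is available [2].

The analysis in [1] offers an explanation for both observations. For an $L$-smooth target objective with PL parameter $\mu$, ordinary fine-tuning has excess risk $\widetilde O(L\sigma^2/(\mu^2n))$. Reusing pre-training data trades this term against the gap $\delta^2$ between pre-training and target gradients along the trajectory. This motivates selecting data that makes $\delta$ small, but [1] gives no bound on the $\delta$ that selection achieves.

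The difficulty is circular. The selection determines the trajectory, and the trajectory determines where the selection must be accurate. Moreover, the divergence between two distributions of images or documents can be much larger than $n$. How small can $\delta$ be made in that regime?

We show that $\delta^2=\sigma^2n^{-1+o(1)}$ is attainable in expectation whenever $R$, $k$ and $\Delta/\sigma$ are polynomial in $n$. Throughout, the pre-training distribution is known and has finite support, the gradient variance and initial gap are bounded, and computation is unlimited. Our contributions are as follows.

- We bound the trajectory gap for every training procedure fixed in advance. The dependence on $R$ is subpolynomial, whereas the known approach through adaptive data analysis costs $\sqrt R$.
- For PL targets and losses bounded below, we replace the condition number $L/\mu$ in the excess risk by a subpolynomial factor. The result extends to different example spaces, with an unbalanced optimal transport cost as the bias.
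- We prove an information inequality showing that a subpolynomial number of already used batches predicts a transcript almost as well as one fresh batch. This is the main new tool.
- We show that the trajectory guarantee fails when $R$ is doubly exponential in $n$.

## 2 Related Work

Pre-training data has been selected by feature similarity [1], gradient alignment [4] and optimized example weights [5]. Mansour et al. [6] give guarantees for choosing a mixture of sources from limited target data, at a cost polynomial in the number of sources. We allow arbitrary reweightings and arbitrary non-convex models.

The closest guarantees come from adaptive data analysis [7, 8]. Private multiplicative weights [9] answers $k$ adaptive queries on a domain $\mathcal Z$ to accuracy $\varepsilon$ from $\widetilde O(\sqrt{\log|\mathcal Z|}\log k/\varepsilon^3)$ samples [8]. It can start from public data [10] and extends to vector queries [11]. The factor $\sqrt{\log|\mathcal Z|}$, which is $\sqrt R$ for a uniform source, is necessary in that model [12, 13, 14]. See [15] for a recent account of the dependence on $\varepsilon$.

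Those lower bounds use an analyst who knows the target distribution. A fixed training procedure has no such knowledge. Elder [16] introduced a Bayesian model that removes this advantage and found obstacles for natural mechanisms. Nissim, Stemmer and Tsfadia [17] proved hardness for efficient mechanisms in a related model under public-key assumptions. Our result shows that, in Elder's model, the square-root dependence is not a statistical barrier.

The proof uses several known devices: conditioning on samples to reduce correlations [18, 19], conditionally independent copies in information inequalities [20], the Mazur map [21, 22], and median-of-means estimation [23]. Protecting held-out data by noisy access comes from [7]. Our lower bound adapts the tracing strategy of [12, 13].

## 3 Main Results

### 3.1 Theoretical Understanding

**Preliminary.** Examples lie in a finite set $\mathcal Z$ of any size. The known loss $f(\theta;z)$ is differentiable in $\theta\in\mathbb R^d$. For a distribution $\rho$ on $\mathcal Z$, write
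$$F_\rho(\theta)=\mathbb E_{z\sim\rho}f(\theta;z).$$
The target distribution is $P$, and $F=F_P$. The pre-training distribution $Q$ and pre-training objective $G$ are known. As in [1], we assume $\|\nabla F-\nabla G\|\le\Delta$ and gradient variance at most $\sigma^2$. In place of smoothness, we assume $\mathrm{KL}(P\|Q)\le R$, where $R\ge1$.

A *trainer* is any map $\rho\mapsto(\theta_1(\rho),\dots,\theta_k(\rho))$. Examples are gradient descent on $F_\rho$ from a pre-trained model, and SGD or Adam with a fixed seed. A *selection rule* is a randomized map from $n$ independent target examples to a distribution $\hat\rho$. Its trajectory gap is
$$\delta^2=\max_{i\le k}\big\|\nabla F(\theta_i(\hat\rho))-\nabla F_{\hat\rho}(\theta_i(\hat\rho))\big\|^2 .$$
This is the full-gradient counterpart of the gap in [1]. With $C$ a sufficiently large absolute constant, put
$$\Lambda=\log\big(16nR(1+\Delta/\sigma)\big),\qquad K=\exp\big(C\sqrt{\Lambda\log\Lambda}\big).\tag{1}$$

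**Value of Pre-trained Model.** For a PL target, a stationary point of $G$ has excess risk at most $\Delta^2/(2\mu)$. A standard two-point argument gives the benchmark for improving on it.

**Lemma 1 (Informal).** *In the worst case over PL problems satisfying the assumptions above, every method has excess risk $\Omega(\min\{\Delta^2,\sigma^2/n\}/\mu)$.*

The fine-tuning bound of [1] exceeds $\sigma^2/(\mu n)$ by the factor $L/\mu$, which can be arbitrarily large.

**Value of Pre-training Data.** Our main result controls the whole trajectory.

**Theorem 1 (Informal).** *Under the gap, variance and divergence bounds, for every trainer and $n\ge K\log(2k)$, some selection rule achieves*
$$\mathbb E\,\delta^2\le \frac{K\sigma^2\log^3(2k)}{n}.$$

A run of a gradient method on the selected data is therefore a run on the target population with small gradient errors. No convexity or PL condition is needed for this statement.

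**Theorem 2 (Informal).** *If in addition the loss is bounded below, $F$ is PL and $n\ge K$, then training on the selected data gives expected excess risk at most $2K\sigma^2/(\mu n)$.*

Formal versions and proofs are in Appendix A.

### 3.2 The Proposed Data Selection Strategy

We first outline the rule for a target drawn from a known prior.

**Hierarchical Selection.** Split the target sample into $O(\Lambda)$ groups. Level $j$ holds the first $j$ groups, so level $0$ holds none. In each round, level $0$ asks the question about $P$ on which it is most uncertain. Every higher level sends its posterior answer to the level below through a Gaussian channel. The signal halves at each step up the hierarchy. The selected distribution is the posterior mean of $P$ at level $0$ after a random number of rounds, rounded to a finite net.

**Reusing Target Examples.** Each level must predict messages that its own examples have influenced. Lemma 3 shows that it can do so almost as well as with a fresh batch. The proof alternates two operations. Conditioning on used batches makes fresh batches less dependent. Weakly dependent batches can then be replaced by simulated transcripts, which predict nearly as well but carry much less information about $P$. Repeating this $r$ times costs $q^{O(r)}$ batches and reduces the information by a factor $q^{r^2}$.

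**Removing the Prior.** The minimax theorem gives one rule for all admissible targets. This rule depends on the loss and the trainer, and it solves a finite but very large linear program.

## 4 Consequences and Limits

**Training from Scratch.** Suppose that examples are $D$-bit strings and that the gradients of any two examples differ by at most $\Delta$. Take $Q$ uniform, $G=f(\cdot;z_0)$ for any $z_0$, and $R=D$. Theorem 2 then applies with no pre-training at all. For PL targets with $D$ and $\Delta/\sigma$ polynomial in $n$, it gives excess risk $\sigma^2n^{-1+o(1)}/\mu$. By Lemma 1, pre-training with a fixed positive gap cannot improve this worst-case exponent.

**Similarity-based Selection.** Now let target examples lie in any measurable space. Let the pre-training examples $z'\in\mathcal Z$ have their own differentiable loss $h$, bounded below. Fix a finite measurable cost satisfying
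$$c(z,z')\ge\|\nabla f(\theta;z)-\nabla h(\theta;z')\|^2\quad\text{for all }\theta.$$
Define
$$\mathrm{UOT}_\lambda=\min_\pi\big\{\mathbb E_\pi c+\lambda\,\mathrm{KL}(\pi\|P\otimes Q)\big\},$$
where $\pi$ has target marginal $P$ and a free source marginal. This is the entropic unbalanced transport problem of [1], with a gradient cost and the target marginal enforced exactly.

**Corollary 1.** *Fix $0<\lambda\le\sigma^2$. Let $K'$ be (1) with $(\Delta,\sigma,R)$ replaced by $(\Delta+\sigma,2\sigma,\sigma^2/\lambda)$, and suppose $n\ge K'$. There is a selection and training rule such that every target satisfying Assumptions 1, 2 and 4 of Appendix A and $\mathrm{UOT}_\lambda\le\sigma^2$ has*
$$\mathbb E F(\hat\theta)-\inf F\le\frac{\mathrm{UOT}_\lambda}{\mu}+\frac{16K'\sigma^2}{\mu n}.$$

**Bayesian Adaptive Data Analysis.** The same proof applies to general statistical queries.

**Corollary 2.** *Let $P$ have a known, finitely supported prior over distributions on $\{0,1\}^D$. Let $K$ be (1) with $R=D$ and $\Delta=\sigma=1$. From $n\ge K\log(2k)$ samples, a mechanism can answer $k$ adaptive Boolean statistical queries with expected maximum squared error at most $K\log^3(2k)/n$. This holds for every analyst whose only information about $P$ is the prior and the answers.*

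**The Divergence Cannot Be Dropped.**

**Proposition 1.** *For every $n$ there are a set $\mathcal Z$ with $\log|\mathcal Z|\le\exp(\exp(O(n)))$, a loss with $\|\nabla f\|\le2$, and a trainer with $k=3(n+1)$ such that every selection rule has $\Pr(\delta>0.01)\ge1/2$ for some $P$.*

This instance satisfies the assumptions of Theorem 1 with $Q$ uniform, $R=\log|\mathcal Z|$, $G=0$ and $\sigma=\Delta=2$. Its trainer is specially constructed and is not a standard optimizer.

## 5 Conclusion

Under bounded gradient variance and gap, a known finite pre-training distribution can be reweighted to follow the target gradients at a near-parametric rate, even when the divergence is polynomially larger than the target sample. The result is statistical. The rule is not efficient, its constants are large, and we report no experiments. The exact dependence on $R$, between Theorem 1 and Proposition 1, is not determined here.

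## References

[1] Z. Liu, Y. Xu, Y. Xu, Q. Qian, H. Li, X. Ji, A. B. Chan, R. Jin. Improved fine-tuning by better leveraging pre-training data. arXiv:2111.12292.

[2] K. He, R. Girshick, P. Dollár. Rethinking ImageNet pre-training. ICCV, 2019.

[3] S. Kotha, P. Liang. Replaying pre-training data improves fine-tuning. arXiv:2603.04964.

[4] S. Fan, D. Grangier, P. Ablin. Dynamic gradient alignment for online data mixing. arXiv:2410.02498.

[5] H. Driss et al. High-value training data from noisy, diverse sources. arXiv:2610.30421.

[6] Y. Mansour, M. Mohri, J. Ro, A. T. Suresh, K. Wu. A theory of multiple-source adaptation with limited target labeled data. AISTATS, 2021.

[7] C. Dwork et al. Preserving statistical validity in adaptive data analysis. STOC, 2015.

[8] R. Bassily et al. Algorithmic stability for adaptive data analysis. STOC, 2016.

[9] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. FOCS, 2010.

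[10] T. Liu, G. Vietri, T. Steinke, J. Ullman, Z. S. Wu. Leveraging public data for practical private query release. ICML, 2021.

[11] B. Ghazi et al. On convex optimization with semi-sensitive features. COLT, 2024.

[12] M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.

[13] T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.

[14] X. Lyu, K. Talwar. Fingerprinting codes meet geometry. arXiv:2412.14396.

[15] E. Gribelyuk et al. Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.

[16] S. Elder. Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

[17] K. Nissim, U. Stemmer, E. Tsfadia. Adaptive data analysis in a balanced adversarial model. NeurIPS, 2023.

[18] A. Montanari. Estimating random variables from random sparse observations. European Transactions on Telecommunications, 2008.

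[19] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[20] Z. Zhang, R. W. Yeung. On characterization of entropy function via information inequalities. IEEE Transactions on Information Theory, 1998.

[21] J. Matoušek. On embedding expanders into $\ell_p$ spaces. Israel Journal of Mathematics, 1997.

[22] A. Naor. An average John theorem. Geometry & Topology, 2021.

[23] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

## A Detailed Generalization Analysis

The constants $\Delta,\sigma>0$ and $R\ge1$ are known. Logarithms are natural unless marked. For a random vector, $\operatorname{Var}X=\mathbb E\|X-\mathbb EX\|^2$.

**Assumption 1 (Gradient Gap).** $\|\nabla F(\theta)-\nabla G(\theta)\|\le\Delta$ for all $\theta$.

**Assumption 2 (Variance).** For all $\theta$ and $z\sim P$, the vector $\nabla f(\theta;z)$ has mean $\nabla F(\theta)$ and variance at most $\sigma^2$.

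**Assumption 3 (Divergence).** $\mathrm{KL}(P\|Q)\le R$.

**Assumption 4 (PL Condition).** $2\mu(F(\theta)-\inf F)\le\|\nabla F(\theta)\|^2$ for all $\theta$.

Let $\mathcal P$ be the set of distributions on $\mathcal Z$ that satisfy Assumptions 1–3.

**Lemma 2 (Formal Version of Lemma 1).** *For all $n,\Delta,\sigma,\mu$, there is a problem on which every estimator has expected excess risk at least $\min\{\Delta^2,\sigma^2/n\}/(24\mu)$ for some target satisfying Assumptions 1–4.*

**Theorem 3 (Formal Version of Theorem 1).** *Fix a trainer with $k$ iterates and suppose $n\ge K\log(2k)$. There is a selection rule with $\mathrm{KL}(\hat\rho\|Q)\le R$ such that*
$$\sup_{P\in\mathcal P}\mathbb E\,\delta^2\le K\sigma^2\log^3(2k)/n .$$

**Theorem 4 (Formal Version of Theorem 2).** *Let $f$ be bounded below and $n\ge K$. Fix any map $\theta(\rho)$ with $\|\nabla F_\rho(\theta(\rho))\|^2\le\sigma^2/n$. There is a selection rule such that $\hat\theta=\theta(\hat\rho)$ satisfies*
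$$\mathbb E\|\nabla F(\hat\theta)\|^2\le4K\sigma^2/n\quad\text{for every }P\in\mathcal P .$$
*Under Assumption 4, its expected excess risk is at most $2K\sigma^2/(\mu n)$.*

Such a map $\theta(\rho)$ exists by Ekeland's principle: a differentiable function bounded below has points with arbitrarily small gradient.

### A.1 Proofs

#### A.1.1 Proof of Lemma 2

Take $\mathcal Z=\{\pm1\}$, $f(\theta;z)=\mu\theta^2/2-\sigma z\theta$, $Q$ uniform and $G=F_Q$. Let $P_\pm$ have means $\pm\gamma$, where $\gamma=\min\{\Delta/\sigma,1/(2\sqrt n)\}$. Both targets satisfy the assumptions, and their excess risks sum to at least $\sigma^2\gamma^2/\mu$ at every $\theta$.

Since $\mathrm{KL}(P_+\|P_-)\le3\gamma^2$, Pinsker's inequality bounds the total variation between the two sample laws by $2/3$. One of the two expected risks is therefore at least $\sigma^2\gamma^2/(6\mu)$. ∎

#### A.1.2 Used Batches Can Replace a Fresh Batch

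In this subsection and the next, $P$ is a random variable with finite support. A *batch* is a finite-valued observation whose law is determined by $P$. We assume that one batch $Z$ has $I(Z;P)\le R_0$.

Let $S$ be a list of batches that, given $P$, are independent of each other and of side information $B$. A *transcript* is a sequence $U=(U_1,\dots,U_T)$ that may depend on all of $(P,B,S)$. We require each $U_t$ to have a component
$$Y_t=m_t+\xi_t,\qquad\|m_t\|\le1,$$
where $\xi_t$ is standard Gaussian and independent of $(P,B,S,U_{<t},m_t)$.

All auxiliary variables below are generated from $(P,B,S)$ using new independent randomness. A *fresh* batch is generated from $P$ alone. For an auxiliary variable $X$, define
$$\mathcal E(X)=\sum_{t=1}^T\mathbb E\big\|\mathbb E[m_t\mid U_{<t},X]\big\|^2 .$$
A larger value means that $X$ predicts the transcript better. We have
$$0\le\mathcal E(X,X')-\mathcal E(X)\le4I(U;X'\mid X).\tag{2}$$
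Indeed, the difference equals
$$\sum_t\mathbb E\big\|\mathbb E[Y_t\mid U_{<t},X,X']-\mathbb E[Y_t\mid U_{<t},X]\big\|^2 .$$
Given $(U_{<t},X)$, every centered unit projection of $Y_t$ is sub-Gaussian with variance proxy $2$, by Hoeffding's lemma. The Donsker–Varadhan inequality bounds the $t$-th term by $4I(Y_t;X'\mid U_{<t},X)$. The chain rule then gives (2).

**Lemma 3.** *Let $q\ge2$ and $r\ge1$ be integers, let $Z$ be a fresh batch, and suppose $I(U;P,S\mid B)\le\kappa$.*

*(a) If $S$ contains $q^{2r+2}$ batches, then*
$$\mathcal E(B,Z)\le\mathcal E(B,S)+8r\kappa/q+4R_0q^{-r^2}.$$

*(b) If $S$ contains $q^{2r+3}$ batches, then it has a prefix $S'$ of non-random length with*
$$\mathcal E(B,S',Z)-\mathcal E(B,S')\le12r\kappa/q+4R_0q^{-r^2}.$$

*Proof.* (a) We may assume $\kappa,R_0>0$. Put $R_i=R_0q^{-ri}$. For $i=0,\dots,r$ we construct:

- a variable $B_i$ that contains $B$ and is a randomized function of $B$ and a prefix of $S$;
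- a randomized procedure that turns $B_i$ and $q^i$ batches into an *$i$-object*, without access to $P$.

Write $V_i$ for an $i$-object made from fresh batches. The construction will ensure
$$I(V_i;P\mid B_i)\le R_i,\qquad \mathcal E(B_i,V_i)\le\mathcal E(B_{i+1},V_{i+1})+8\kappa/q,\tag{3}$$
the second inequality for $i<r$. Start with $B_0=B$ and $V_0=Z$, and suppose that stage $i<r$ is complete.

*Conditioning.* Use the next batches of $S$ to make $q^{r+2}$ objects $A_1,A_2,\dots$ of type $i$. Given $(P,B_i)$, these and $V_i$ are i.i.d. The function
$$g(a)=I(V_i;A_1,\dots,A_a\mid B_i)$$
is nondecreasing and at most $R_i$. Among the $q^{r+1}$ consecutive intervals of length $q$, one therefore satisfies
$$g(a+q)-g(a)\le R_i/q^{r+1}=R_{i+1}/q .$$
Set $B_{i+1}=(B_i,A_1,\dots,A_a)$.

Let $W=(W_1,\dots,W_q)$ be $i$-objects made from separate fresh batches. For each $u\le q$,
$$I(W_u;W_{<u}\mid B_{i+1})=g(a+u-1)-g(a)\le R_{i+1}/q.\tag{4}$$
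Data processing and the chain rule also give
$$I(U;W\mid B_{i+1})\le I(U;P\mid B_{i+1})\le I(U;P,S\mid B)\le\kappa.\tag{5}$$

*Compression.* Draw $U^1,U^2,\dots$ independently from the conditional law of $U$ given $(W,B_{i+1})$. Given $(W,B_{i+1})$, the variables $U,U^1,U^2,\dots$ are then i.i.d. By (5),
$$I(U^{1:\ell};W\mid B_{i+1})\le\ell\kappa\quad\text{for every }\ell.\tag{6}$$
Put $\bar\ell=\lceil R_{i+1}/\kappa\rceil$. The joint law is invariant under permutations of $W$. Hence, by (4) and (6),
$$
\begin{aligned}
I(U^{1:\bar\ell};W_1\mid B_{i+1})
&\le\frac1q\sum_{u=1}^q\Big[I(W_u;W_{<u}\mid B_{i+1})+I(W_u;U^{1:\bar\ell}\mid W_{<u},B_{i+1})\Big]\\
&\le\frac{R_{i+1}}q+\frac{\bar\ell\kappa}q\le\frac{2\bar\ell\kappa}q .
\end{aligned}
$$
Expand the left side by the chain rule. For some $0\le\ell<\bar\ell$,
$$I(U;W_1\mid B_{i+1},U^{1:\ell})=I(U^{\ell+1};W_1\mid B_{i+1},U^{1:\ell})\le2\kappa/q.\tag{7}$$

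Define the $(i+1)$-object to be $V_{i+1}=U^{1:\ell}$. It is made from $B_{i+1}$ and $q$ objects of type $i$, so it uses $q^{i+1}$ batches. By data processing and (6),
$$I(V_{i+1};P\mid B_{i+1})\le\ell\kappa\le R_{i+1}.$$
By (2) and (7),
$$\mathcal E(B_i,V_i)=\mathcal E(B_i,W_1)\le\mathcal E(B_{i+1},V_{i+1},W_1)\le\mathcal E(B_{i+1},V_{i+1})+8\kappa/q .$$
This proves (3).

The construction uses at most $\sum_{i<r}q^{r+2+i}\le q^{2r+2}$ batches of $S$. Finally, $I(U;V_r\mid B_r)\le I(P;V_r\mid B_r)\le R_r$ and $I(U;B_r\mid B,S)=0$. Thus (2) gives
$$\mathcal E(B_r,V_r)\le\mathcal E(B_r)+4R_r\le\mathcal E(B,S)+4R_r .$$
Summing (3) proves (a).

(b) Split $S$ into $q$ equal blocks. By (2), $\mathcal E(B,S)-\mathcal E(B)\le4\kappa$. Some block $S''$, with preceding prefix $S'$, therefore satisfies
$$\mathcal E(B,S',S'')-\mathcal E(B,S')\le4\kappa/q .$$
The chain rule gives $I(U;P,S''\mid B,S')\le\kappa$. Apply (a) with side information $(B,S')$ and sample $S''$. ∎

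#### A.1.3 A Summary That Leaves No Uncertain Query

**Lemma 4.** *Let $R_0,M\ge1$. Let $\Phi$ be a finite family of maps from batches to a Euclidean space, and write $\bar\phi(P)=\mathbb E[\phi(Z)\mid P]$. Suppose that $\|\bar\phi(P)\|\le M$ and $\operatorname{Var}(\phi(Z)\mid P)\le1$ for every $\phi\in\Phi$. Put $\Lambda_0=\log(16R_0M)$. There is a randomized function $\Pi$ of $N$ batches such that*
$$\mathbb E\max_{\phi\in\Phi}\operatorname{Var}(\bar\phi(P)\mid\Pi)\le5,$$
*where $N$ depends only on $R_0$ and $M$, and $\log N=O(\sqrt{\Lambda_0\log\Lambda_0})$.*

*Proof.* Choose
$$J=\lceil C_0\Lambda_0\rceil,\quad T=\lceil16J^2R_0M^2\rceil,\quad q=120J^3,\quad r=\big\lceil\sqrt{2J/\log q}\,\big\rceil,\quad\beta_j=2^{-j}/M .$$
The absolute constant $C_0$ is large enough that $2^J\ge4M^2\sqrt T$. Also $r\le J$ and $q^{r^2}\ge4^J$. Take groups $S_1,\dots,S_J$ of $q^{2r+3}$ batches each. Their total size $N=Jq^{2r+3}$ satisfies the stated bound.

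*The process.* We define messages $Y^j_t$ for $0\le j<J$ by induction on $t\le T$. Before round $t$, level $j\in\{0,\dots,J\}$ knows
$$\mathcal K^j_t=\big(S_1,\dots,S_j;\ Y^i_{<t}\text{ for }i\le\min\{j,J-1\}\big).$$
Let $\phi_t$ be the first maximizer in $\Phi$ of $\operatorname{Var}(\bar\phi(P)\mid\mathcal K^0_t)$. Set
$$\nu_t=\bar\phi_t(P),\qquad a^j_t=\mathbb E[\nu_t\mid\mathcal K^j_t],\qquad Y^j_t=\beta_ja^{j+1}_t+\xi^j_t,$$
with independent standard Gaussian vectors $\xi^j_t$. Running this process requires only the batches and the prior.

Let $\Pi=(t,Y^0_{<t})$ for an independent uniform round $t$, and put
$$e_j=\frac1T\sum_t\mathbb E\|\nu_t-a^j_t\|^2 .$$
The quantity in the lemma is $e_0$. We show that
$$e_J\le2,\qquad e_j-e_{j+1}\le\frac{e_0+1}{2J}\quad(0\le j<J).\tag{8}$$
Summing gives $e_0\le2+(e_0+1)/2$, so $e_0\le5$.

*The top level.* Keep all the functions defining $\phi_t$ and $a_t^j$ fixed, but replace the messages $Y^{J-1}_t$ by pure noise. The KL divergence from the original joint law to the modified one is at most $T\beta_{J-1}^2M^2/2=2T4^{-J}$. Their total variation distance is therefore at most $2^{-J}\sqrt T\le1/(4M^2)$.

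Evaluate $\phi_t$ on the first batch of $S_J$ and project onto the ball of radius $M$. In the modified law, $\phi_t$ is independent of $S_J$ given $P$, so this estimates $\nu_t$ with mean squared error at most $1$. Its squared error never exceeds $4M^2$, so its mean squared error in the original law is at most $2$. The posterior mean $a^J_t$ does at least as well. Hence $e_J\le2$.

*Information at level $j$.* Fix $1\le j<J$. We apply Lemma 3(b) with
$$U_t=(Y^0_t,\dots,Y^j_t),\qquad m_t=\beta_ja^{j+1}_t,\qquad B=(S_1,\dots,S_{j-1}),\qquad S=S_j .$$
The information $I(U_t;P,S\mid B,U_{<t})$ is at most the expected divergence from the law of $U_t$ given $P$, all batches and all earlier messages to any reference law determined by $(B,U_{<t})$.

For $i\le j-2$, the mean $\beta_ia_t^{i+1}$ is already determined by $(B,U_{<t})$, so we use the true Gaussian law as the reference. For $i=j-1,j$, we use the Gaussian law with mean $\beta_ia^0_t$. Since $\mathbb E\|a^i_t-a^0_t\|^2\le\mathbb E\|\nu_t-a^0_t\|^2$ for every $i$,
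$$I(U;P,S\mid B)\le\tfrac12(\beta_{j-1}^2+\beta_j^2)Te_0=\tfrac52\beta_j^2Te_0 .$$
Lemma 3(b) supplies a prefix $S'$ of $S_j$ for which
$$\frac{\mathcal E(B,S',Z)-\mathcal E(B,S')}{\beta_j^2T}\le\frac{30r}{q}e_0+\frac{4R_0M^24^jq^{-r^2}}{T}\le\frac{e_0+1}{4J^2}.\tag{9}$$
For $j=0$, take $U=Y^0$ and let $B$ and $S'$ be empty. By (2), the numerator in (9) is at most $4I(U;Z)\le4R_0$. The final bound in (9) therefore holds for $j=0$ as well.

*Comparing consecutive levels.* Put $\mathcal H_t=(B,S',U_{<t})$ and $b_t=\mathbb E[\nu_t\mid\mathcal H_t]$. As $\sigma$-fields,
$$\mathcal K^0_t\subseteq\mathcal H_t\subseteq\mathcal K^j_t\subseteq\mathcal K^{j+1}_t .$$
For the fresh batch $Z$, the error $\phi_t(Z)-\nu_t$ has mean zero given $P$ and the entire process. Consequently,
$$
\begin{aligned}
e_j-e_{j+1}&\le\frac1T\sum_t\mathbb E\|a^{j+1}_t-b_t\|^2\\
&=\frac1T\sum_t\mathbb E\big\langle a^{j+1}_t-b_t,\ \phi_t(Z)-b_t\big\rangle\\
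&=\frac1T\sum_t\mathbb E\big\langle\mathbb E[a^{j+1}_t\mid\mathcal H_t,Z]-b_t,\ \phi_t(Z)-b_t\big\rangle .
\end{aligned}
$$
In the last line, the average squared norm of the first factor is the left side of (9). That of the second factor is at most $e_0+1$. Cauchy–Schwarz proves (8). ∎

#### A.1.4 From One Query to a Trajectory

For $x=(x_1,\dots,x_k)\in(\mathbb R^d)^k$ and $p\ge4$, let $\|x\|_p=(\sum_i\|x_i\|^p)^{1/p}$. Define the normalized Mazur map by
$$\Psi(x)_i=w_ix_i,\qquad w_i=(\|x_i\|/\|x\|_p)^{p/2-1},\qquad\Psi(0)=0 .$$
Its Euclidean norm is $\|\Psi(x)\|=\|x\|_p$. The next estimates follow the method of [21, 22].

**Lemma 5.** *We have $\|\Psi(x)-\Psi(x')\|\le p\|x-x'\|_p$. Every square-integrable random $X$ satisfies*
$$\mathbb E\|X\|_p^2\le9\operatorname{Var}\Psi(X)+2\|\mathbb EX\|_p^2 .$$

*Proof.* Differentiate $\Psi$ at $x\ne0$ in direction $u$. Hölder's inequality gives $\sum_iw_i^2\|u_i\|^2\le\|u\|_p^2$. The derivative of the factors $x_i$ thus contributes at most $\|u\|_p$. The derivatives of the numerators and of the denominator of the $w_i$ each contribute at most $(p/2-1)\|u\|_p$. Integrating along a segment proves the first claim.

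Let $m=\mathbb E\Psi(X)$ and $V=\operatorname{Var}\Psi(X)$, so that $\mathbb E\|X\|_p^2=V+\|m\|^2$. Assume $m\ne0$. Put $e=m/\|m\|$ and $y_i=\|e_i\|^{1-2/p}e_i$. Then $y$ has norm one in the dual of $\|\cdot\|_p$.

For $X\ne0$, let $g=\Psi(X)/\|X\|_p$ and $g'_i=\|e_i\|^{1-2/p}X_i/\|X\|_p$. The vector $g_i'$ is a nonnegative multiple of $g_i$, with length between $\|e_i\|$ and $\|g_i\|$. Hence $\|g'-g\|\le\|e-g\|$, and
$$\langle y,X\rangle=\|X\|_p\langle e,g'\rangle\ge\langle e,\Psi(X)\rangle-\|X\|_p\|e-g\|\ge\langle e,\Psi(X)\rangle-2\|\Psi(X)-m\|.$$
The resulting inequality also holds at $X=0$. Taking expectations gives $\|m\|\le\|\mathbb EX\|_p+2\sqrt V$, which proves the second claim. ∎

#### A.1.5 Proof of Theorem 3

Set $p=\lceil\log_2(16k)\rceil$, $R_0=nR$ and $M=1+\sqrt n\,\Delta/\sigma$. Let $N$ be given by Lemma 4, and note that $\Lambda_0\le2\Lambda$. A batch consists of $2p+1$ groups of
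$$b=\Big\lfloor\frac{n}{N(2p+1)}\Big\rfloor$$
examples. The condition on $n$ ensures $b\ge1$. Put $s=\sigma/\sqrt b$.

*A finite set of selections.* Consider the seminorm
$$\|v\|_*=\sup_\theta\Big\|\sum_zv(z)\nabla f(\theta;z)\Big\|.$$
By Assumption 1 it is finite on the span of $\mathcal P-\mathcal P$. That space is finite-dimensional, so the seminorm is continuous there. Thus $\operatorname{conv}\mathcal P$ contains a finite $s$-net $\mathcal A$ for this seminorm. By convexity, every $\rho\in\mathcal A$ satisfies Assumptions 1 and 3.

Let $\Theta_0$ be a finite set containing all iterates $\theta_i(\rho)$ with $\rho\in\mathcal A$. For now, give $P$ any finitely supported prior on $\mathcal P$. A batch has at most $n$ examples, so comparison with the product of copies of $Q$ gives $I(Z;P)\le R_0$.

*The queries.* For $\rho\in\mathcal A$ and $\vartheta\in\Theta_0^k$, define
$$x(P)=\big(\nabla F_P(\vartheta_i)-\nabla F_\rho(\vartheta_i)\big)_{i\le k}.$$
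Then $\|x(P)\|_p\le4\Delta$. Estimate each $\nabla F_P(\vartheta_i)$ by the center of a smallest ball containing $p+1$ of the $2p+1$ group means. This gives an estimate $\hat x(Z)$.

Let $\epsilon_i$ be the median error of these group means. The smallest ball has radius at most $\epsilon_i$ and meets the ball of radius $\epsilon_i$ around the true gradient. The estimation error is therefore at most $2\epsilon_i$. By Chebyshev's inequality and independence,
$$\Pr(\epsilon_i>us\mid P)\le(2/u)^{2p+2}.$$
Integration gives $\mathbb E[\epsilon_i^p\mid P]\le2(2s)^p$. Hence
$$\mathbb E\big[\|\hat x-x(P)\|_p^2\mid P\big]\le(2k)^{2/p}(4s)^2\le64s^2 .$$

Let $\Phi$ consist of the maps $\phi(Z)=\Psi(\hat x(Z))/(8ps)$, one for each pair $(\rho,\vartheta)$. By Lemma 5, $\phi(Z)$ estimates $\Psi(x(P))/(8ps)$ with conditional mean squared error at most $1$. Its conditional variance and the norm of its bias are thus at most $1$, and $\|\bar\phi(P)\|\le M$. Lemma 4 gives a summary $\Pi$ with
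$$\mathbb E\max_{\rho,\vartheta}\operatorname{Var}\big(\Psi(x(P))\mid\Pi\big)\le64p^2s^2(2\cdot5+2)=768p^2s^2 .$$

*The selection.* Choose $\hat\rho\in\mathcal A$ within seminorm distance $s$ of $\mathbb E[P\mid\Pi]$. For $\rho=\hat\rho$ and every $\vartheta$, we have $\|\mathbb E[x(P)\mid\Pi]\|_p\le2s$. Applying Lemma 5 conditionally on $\Pi$ yields
$$\mathbb E\max_{\vartheta\in\Theta_0^k}\mathbb E\Big[\max_{i\le k}\|\nabla F_P(\vartheta_i)-\nabla F_{\hat\rho}(\vartheta_i)\|^2\Bigm|\Pi\Big]\le7000p^2s^2.\tag{10}$$
The trainer's trajectory is a function of $\Pi$. The prior average of $\mathbb E\delta^2$ is therefore at most $7000p^2s^2$.

*Removing the prior.* There are finitely many deterministic rules $\mathcal Z^n\to\mathcal A$, and the risk $\mathbb E\delta^2$ of each is continuous in $P$ on the simplex. Choose a finite $\mathcal P_0\subseteq\mathcal P$ such that every $P\in\mathcal P$ has a representative at which all these risks differ by at most $s^2$.

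Apply von Neumann's minimax theorem to the finite game between $\mathcal P_0$ and these rules. By (10), one randomized rule has risk at most $7000p^2s^2$ throughout $\mathcal P_0$. Its risk throughout $\mathcal P$ is at most $7001p^2s^2$. Since $s^2\le2N(2p+1)\sigma^2/n$, this is at most $K\sigma^2\log^3(2k)/n$ when $C$ is large enough. ∎

#### A.1.6 Proofs of Theorem 4 and the Corollaries

*Theorem 4.* Apply Theorem 3 with $k=1$, and use $\|\nabla F(\hat\theta)\|^2\le2\delta^2+2\sigma^2/n$. The PL inequality gives the excess risk bound. ∎

*Corollary 1.* By the Gibbs variational formula, the optimal plan has kernel
$$\pi(z'\mid z)\propto Q(z')e^{-c(z,z')/\lambda},$$
which does not depend on $P$. Passing the target examples through it gives $n$ independent examples from the source marginal $\rho$ of $\pi$.

Let $H_\rho=\mathbb E_\rho h$. Data processing and Jensen's inequality give, for every $\theta$,
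$$\mathrm{KL}(\rho\|Q)\le\sigma^2/\lambda,\qquad\|\nabla H_\rho(\theta)-\nabla F(\theta)\|^2\le\mathbb E_\pi c\le\mathrm{UOT}_\lambda\le\sigma^2 .$$
Also $\mathbb E_\rho\|\nabla h-\nabla F\|^2\le2\mathbb E_\pi c+2\sigma^2\le4\sigma^2$. Thus $(h,\rho)$ satisfies Assumptions 1–3 with parameters $(\Delta+\sigma,2\sigma,\sigma^2/\lambda)$.

Theorem 4 gives $\mathbb E\|\nabla H_\rho(\hat\theta)\|^2\le16K'\sigma^2/n$. Combine this with $\|\nabla F\|^2\le2\,\mathrm{UOT}_\lambda+2\|\nabla H_\rho\|^2$ and Assumption 4. ∎

*Corollary 2.* The proof of (10) never uses that the maps $z\mapsto\nabla f(\theta;z)$ are gradients. Replace them by all Boolean functions on $\{0,1\}^D$, replace $\nabla G$ by zero, and take $Q$ uniform. Answer each query by its mean under $\hat\rho$. Given $\Pi$, the analyst's entire list of queries is independent of $P$, so (10) applies. ∎

#### A.1.7 Proof of Proposition 1

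Put $\gamma=1/(10(n+1))$. For $0\le j\le n$, let
$$D_j=40^j\lceil C_1(n+1)^3\rceil,\qquad w_j=\sqrt{2D_j\log(2/\gamma)},$$
where $C_1$ is a large constant. By Hoeffding's inequality, a sum of $D_j$ independent variables in $[-1,1]$ is within $w_j$ of its mean with probability at least $1-\gamma$.

*The targets.* Form a tree of depth $n$. A node $v$ at depth $j<n$ has a child $(v,s,\tau)$ for every $s\in\{\pm1\}^{D_j}$ and every integer $|\tau|\le D_j$. There are at most $e^{2D_j/39}$ nodes at depth $j$.

An example assigns a vector $x(v)\in\{-1,0,1\}^{D_j}$ to each node at depth $j$. This gives the stated size of $\mathcal Z$. Every example is *alive* at the root. It is alive at $(v,s,\tau)$ if it is alive at $v$ and $\langle s,x(v)\rangle\le\tau+2w_j$.

Draw independent uniform vectors $m(v)\in[-1,1]^{D_j}$. Under $P$, an example is generated from the root downward. Where it is alive, $x(v)$ has independent $\pm1$ coordinates with mean $m(v)$. Elsewhere $x(v)=0$.

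*The trainer.* Given $\rho$, start at the root. At a node $v$ of depth $j$, take $s=\operatorname{sign}\mathbb E_\rho x(v)$, with $\operatorname{sign}0=1$. Let $\psi_\tau$ be the indicator that an example is alive at $v$ and has $\langle s,x(v)\rangle\le\tau$. Take the least $\tau$ with $\mathbb E_\rho\psi_\tau\ge1/2$, or $\tau=D_j$ if there is none. Issue the three queries $x(v)/\sqrt{D_j}$, $\psi_\tau$ and $\psi_{\tau-1}$. If $j<n$, move to $(v,s,\tau)$.

To realize the queries as gradients, pad each possible query $\psi$ to a vector in $\mathbb R^{D_n}$. Assign the queries points $\theta_\psi$ at pairwise distance greater than $2$, and set
$$f(\theta;z)=\sum_\psi(1-\|\theta-\theta_\psi\|^2)_+^2\,\langle\psi(z),\theta-\theta_\psi\rangle .$$
Then $\nabla f(\theta_\psi;z)=\psi(z)$ and $\|\nabla f\|\le2$.

*A likely event.* Given the sample and the rule's randomness, the path is fixed and all coordinates of the $m(v)$ are independent. If $a$ sample points are alive at $v$, the posterior mean of $m(v)$ is $\sum_ix_i(v)/(a+2)$. With probability at least $0.9$, every node of the path therefore satisfies
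$$\langle s,m(v)\rangle\le\frac1{a+2}\sum_i\langle s,x_i(v)\rangle+w_j.\tag{11}$$
Also $\Pr(\|m(v)\|_1<D_j/4)\le e^{-D_j/8}$ at each node. By a union bound, $\|m(v)\|_1\ge D_j/4$ at all nodes with probability at least $0.9$.

Suppose that both events occur and that $\delta\le0.01$. We show by induction that, at depth $j$ of the path, the alive examples have $P$-mass at least $1-j\gamma\ge0.9$, while at most $n-j$ sample points are alive. Both statements hold at the root.

*The population survives.* Write $u=\langle s,m(v)\rangle$. The default choice $\tau=D_j$ cannot occur, since $\mathbb E_P\psi_{D_j}\ge0.9$. Accuracy of the two indicators gives $\mathbb E_P\psi_\tau\ge0.49$ and $\mathbb E_P\psi_{\tau-1}\le0.51$. Concentration then forces
$$u-w_j\le\tau<u+w_j+1 .$$
The survival threshold $\tau+2w_j$ lies in $[u+w_j,\,u+3w_j+1)$, so at most $\gamma$ of the population is removed.

*A sample point is removed.* Accuracy of the vector query gives $\|\mathbb E_{\hat\rho}x(v)-\mathbb E_Px(v)\|_1\le0.01D_j$. Hence
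$$u\ge\|m(v)\|_1-0.02D_j/0.9\ge D_j/5 .$$
By (11), we have $a\ge1$, and some alive sample point has score at least
$$(1+2/n)(u-w_j)\ge u+3w_j+1,$$
where the inequality holds for large $C_1$. That point is not alive at the next node. This completes the induction.

At depth $n$ no sample point is alive, yet the same argument gives $a\ge1$. This contradiction shows that $\Pr(\delta>0.01)\ge0.8$ on average over the prior, and hence for some $P$. ∎
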